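# Budgeted Worker Recruitment without Ground Truth: Odd Cycles and the Five Regret Rates under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bandit methods for crowdsensing usually assume that the platform can grade every report. We remove this assumption from the budgeted heterogeneous recruitment model of Gao et al. The true values are never revealed, the platform fuses the readings of each task online, and it learns about workers only when they share tasks. We assume known costs and independent, unbiased Gaussian noise whose unknown variances lie in known intervals. Under these assumptions we determine the minimax regret of every system, with or without fairness constraints. As a function of the budget $B$, it is $O(1)$, $\Theta(\log B)$, $\Theta(\sqrt B)$, $\Theta(B^{2/3})$ or $\Theta(B)$, with no logarithmic gaps. The rate is decided by the odd cycles of the workers' overlap graphs and by a balance condition on their bipartite components. The lower bounds hold for all truth discovery rules, including nonlinear ones. In the $\sqrt B$ and $B^{2/3}$ classes, we also find the worst-case dependence on the number of workers $N$ up to a factor $\log N$. The results are statistical, and we do not claim polynomial running time.

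**Index Terms**—Heterogeneous crowdsensing, worker recruitment, truth discovery, partial monitoring, minimax regret, fairness.

## 1 Introduction

In mobile crowdsensing, a platform pays phone users to measure quantities such as noise level or traffic speed. Workers differ in price, in accuracy and in the tasks they can reach. Their accuracy is unknown at first and must be learned while the budget is being spent.

Gao et al. [1] treat this as a combinatorial bandit problem. In each round the platform recruits $K$ workers and picks a task set for each. It then measures the quality of every report and keeps the best report for each task. Their regret bounds are logarithmic in the budget. They leave two extensions for future work: combining the results of several workers, and obtaining qualities from truth discovery.

These extensions reach the premise of the model, since a platform usually buys a measurement because it does not know the answer. We therefore ask how well a platform can recruit when it never sees the truth.

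The difficulty is a conflict between covering and checking. A worker who is alone on a task reveals nothing about their accuracy. Two workers on one task reveal only the sum of their variances. Individual variances become visible when the overlaps close an odd cycle [3], [4]. An efficient team, however, tends to avoid overlap. The platform must also learn fusion weights, so its decisions form a continuum, and the classification theorems for finite games [5]–[7] do not apply.

Our contributions, for known costs and independent unbiased Gaussian noise with variances in known intervals, are as follows.

- We classify every system, with arbitrary options, costs, task weights and feasible fairness fractions, into five minimax rates (Theorem 2). No other rate occurs. General games with infinitely many outcomes, by contrast, have a continuum of rates [8].
- We give algorithms that attain these rates. For fixed cost ratios and noise ranges, and without fairness constraints, the two intermediate bounds are $O(N\log N\sqrt B)$ and $O(\log N\,(NB)^{2/3})$ (Theorem 1). Both are worst-case optimal up to the factor $\log N$ (Theorem 4).
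- We determine when a logarithmic guarantee like that of [1] survives at a fixed instance. Consider any system that admits sublinear regret, and almost any variance vector. Logarithmic regret is achievable if every overlap of the optimal recruitment plan is connected to an odd cycle of that plan. Otherwise the local minimax regret is $\Theta(\sqrt B)$, even if the optimal plan is known (Theorem 3).

Section 2 gives the model and Section 3 the algorithms. Section 4 proves the lower bounds and the classification. Section 5 treats fixed instances, and Section 6 examines concrete systems. Sections 7 and 8 discuss related work and conclude.

## 2 System Model & Problem

### 2.1 System Overview

There are $N$ workers and $M$ tasks. The task weights $w_j>0$ sum to one. As in [1], each worker offers finitely many options, each consisting of a nonempty task set and a positive cost.

A *team* $S$ consists of $K$ options from distinct workers. Let $\mathcal S$ be the set of teams and $c_S$ the known cost of $S$. We choose the unit of money so that the cheapest team costs $1$. The *group* $S_j$ is the set of workers of $S$ who cover task $j$.

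In round $t$, the platform either stops or recruits a team $S^t$. It receives the readings and must estimate each covered task before the next round.

### 2.2 Model

The true values $x_j^t$ are arbitrary real numbers, fixed in advance and never revealed. Worker $i\in S_j^t$ reports
$$y_{ij}^t=x_j^t+\xi_{ij}^t,\qquad \xi_{ij}^t\sim\mathcal N(0,\theta_i),$$
and all noises are independent. The unknown vector $\theta$ lies in a known box $\Theta=\prod_i(a_i,b_i)$, where $0<a\le a_i<b_i<1$.

An estimate $\hat x_j^t$ may be any function of the data seen so far. Its completion quality is $1-(\hat x_j^t-x_j^t)^2$, and an uncovered task has quality $0$. The total quality is the $w$-weighted sum over all tasks and rounds.

For a nonempty group $G$, put
$$h_G(\theta)=\Big(\sum_{i\in G}1/\theta_i\Big)^{-1},\qquad \alpha_{G,i}(\theta)=h_G(\theta)/\theta_i .$$
The inverse-variance average $\sum_i\alpha_{G,i}y_{ij}^t$, standard in truth discovery [2], has mean squared error $h_G$. With these weights, a round of team $S$ is worth
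$$V_S(\theta)=\sum_{j:S_j\ne\emptyset}w_j\big(1-h_{S_j}(\theta)\big).$$

### 2.3 Problem

Worker $i$ has a minimum selection fraction $\eta_i\ge0$. Fix a constant $D\ge|\mathcal S|$. A policy is *admissible* if it spends at most $B$ and, for every round $t$ that it plays, recruits each worker $i$ at least $\eta_it-D$ times in the first $t$ rounds. Taking $\eta=0$ removes the fairness constraint.

Let $\pi_S$ denote the number of rounds of team $S$ per unit of budget. The fair mixtures form the polytope
$$\pi\ge0,\qquad \sum_Sc_S\pi_S=1,\qquad \sum_{S\ni i}\pi_S\ge\eta_i\sum_S\pi_S\quad\text{for all } i,$$
which we assume is nonempty. Its vertices are called *plans*, and $\Pi$ is the set of plans. Each plan uses at most $N+1$ teams. Let $\kappa$ be the largest value of $1/\pi_S$ over the nonzero coordinates of plans. When $\eta=0$, a plan is simply a team and $\kappa=\max_Sc_S$.

The value of a plan per unit of budget is
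$$\lambda_\pi(\theta)=\sum_S\pi_SV_S(\theta)=\sum_{G\neq\emptyset}m_\pi(G)\big(1-h_G(\theta)\big),\tag{1}$$
where $m_\pi(G)=\sum_S\pi_S\sum_{j:S_j=G}w_j$. These coefficients sum to at most $1$.

Let $\lambda^*=\max_\pi\lambda_\pi$. The *regret at $\theta$* is the supremum, over all sequences of true values, of
$$B\lambda^*(\theta)-\mathbb E[\text{total quality}].$$
Up to an additive constant, $B\lambda^*(\theta)$ is the most that an admissible policy knowing $\theta$ can guarantee (see (2) and the proof of Lemma 6). The *minimax regret* $R^*(B)$ is the infimum, over admissible policies, of the supremum of the regret over $\Theta$.

**Optimal plans.** Let $\mathcal A(\theta)$ be the set of plans optimal at $\theta$, and let $\mathcal A(C)=\bigcup_{\theta\in C}\mathcal A(\theta)$. A plan is *essential* if it is optimal on a nonempty open set. It is *dominant* if it is optimal on all of $\Theta$.

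A point $\theta$ is *regular* if all plans in $\mathcal A(\theta)$ have the same function $\lambda_\pi$. Since these functions are rational, the regular points form an open set of full measure. Every plan optimal at a regular point is essential. By continuity, every point of $\Theta$ has an essential optimal plan.

**Overlap graphs.** The graph $H(\pi)$ has the workers as vertices. It joins $i\ne k$ if they belong to a common group $G$ with $m_\pi(G)>0$. For a set $\mathcal A$ of plans, $H(\mathcal A)$ is the union of their graphs.

Each bipartite component has a *sign vector*, equal to $+1$ on one side, $-1$ on the other and $0$ elsewhere. An isolated vertex counts as a bipartite component. The sign vectors span the space of invisible changes of $\theta$,
$$U(\mathcal A)=\{u:\ u_i+u_k=0\text{ for every edge } ik\text{ of }H(\mathcal A)\}.$$
We measure errors by the seminorm $|\delta|_{\mathcal A}=\min_{u\in U(\mathcal A)}\|\delta-u\|_\infty$.

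The *load* of worker $i$ in plan $\pi$ is
$$\ell_{\pi,i}(\theta)=-\partial_i\lambda_\pi(\theta)=\sum_{G\ni i}m_\pi(G)\,\alpha_{G,i}(\theta)^2 .$$

**Definition.**

- A plan is *self-checking* if every edge of $H(\pi)$ lies in a non-bipartite component of $H(\pi)$.
- The system is *auditable* if both of the following hold.
  - (A1) Every edge of every essential plan lies in a non-bipartite component of $H(\Pi)$.
  - (A2) For each sign vector $u$ of $H(\Pi)$, the number $\sum_iu_i\,m_\pi(\{i\})$ is the same for all essential plans.
- The system is *balanced* if, for each $\theta\in\Theta$ and each sign vector $u$ of $H(\mathcal A(\theta))$, the number $\langle u,\ell_\pi(\theta)\rangle$ is the same for all $\pi\in\mathcal A(\theta)$.

Under (A1), the number in (A2) equals $\langle u,\ell_\pi(\theta)\rangle$ for every $\theta$. A system is auditable whenever every component of $H(\Pi)$ contains an odd cycle.

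## 3 Algorithm Design

### 3.1 Basic Solution

Our algorithms use two operations: running a plan and measuring a graph.

**Running a plan.** Keep a real counter for each team, starting at zero and never reset. To *run $(\pi,\theta')$ for budget $z$*, raise each counter continuously by $z\pi_S$. Recruit $S$ whenever its counter reaches a new integer, and fuse with the weights $\alpha(\theta')$. Stop when the budgets of all runs total $B$.

The number of rounds of each team always lies between its counter minus one and its counter. The counters satisfy the fairness inequalities exactly, so the policy is admissible.

**Lemma 1.** Let $\beta=4/a$. Each $\lambda_\pi$ is convex, takes values in $(0,1]$, and has $\|\nabla\lambda_\pi\|_1\le1$. Moreover,
$$\|\nabla\lambda_\pi(\theta)-\nabla\lambda_\pi(\theta')\|_1\le\beta\max_i|\theta_i-\theta_i'|,$$
where the maximum is over the non-isolated vertices of $H(\pi)$, and is $0$ if there are none. If the true vector is $\theta$, a run of $(\pi,\theta')$ for budget $z$ has expected quality at least
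$$z\big(\lambda_\pi(\theta')+\langle\nabla\lambda_\pi(\theta'),\theta-\theta'\rangle\big)-(N+1).\tag{2}$$

*Proof:* The function $h_G(\theta)$ is the minimum of $\sum_i\alpha_i^2\theta_i$ over probability vectors $\alpha$. Hence it is concave, and $\partial_ih_G=\alpha_{G,i}^2$. The derivative of $\alpha_{G,i}$ in direction $\delta$ is
$$\alpha_{G,i}\Big(\sum_{k\in G}\alpha_{G,k}\frac{\delta_k}{\theta_k}-\frac{\delta_i}{\theta_i}\Big).\tag{3}$$
This is zero if $|G|=1$. Otherwise its absolute value is at most $2\alpha_{G,i}\max_{k\in G}|\delta_k|/a$. The gradient bounds now follow from (1).

The weights $\alpha(\theta')$ give mean squared error
$$\sum_i\alpha_{G,i}(\theta')^2\theta_i=h_G(\theta')+\langle\nabla h_G(\theta'),\theta-\theta'\rangle<1.$$
So each round has expected quality in $[0,1]$. Rounding the counters loses at most one round for each of at most $N+1$ teams, which proves (2). ■

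**Measuring a graph.** Take a spanning forest of $H(\mathcal A)$. In each non-bipartite component, add one edge that closes an odd cycle. This selects at most $N$ edges.

For each selected edge $ik$ separately, run a plan of $\mathcal A$ containing that edge for budget $\kappa n$. This gives $n$ independent samples of $(y_{ij}^t-y_{kj}^t)^2$. Let $\hat\theta$ solve the equations that set each $\hat\theta_i+\hat\theta_k$ equal to the corresponding sample mean. In each bipartite component, one root is given the value $0$.

We call this *measuring $\mathcal A$ with $n$ samples*. It uses budget at most $\kappa Nn$.

**Lemma 2.** For $0<\epsilon\le1$,
$$\mathbb P\big(|\hat\theta-\theta|_{\mathcal A}>\epsilon\big)\le2Ne^{-n\epsilon^2/(32N)},\qquad \mathbb E|\hat\theta-\theta|_{\mathcal A}^2\le 8N^2/n .$$

*Proof:* The value at a vertex of an odd cycle is half an alternating sum of the edge values around the cycle. The other values follow by alternating sums along tree paths. All coefficients therefore have absolute value at most one.

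Hence $\hat\theta-\theta=u+X$, where $u\in U(\mathcal A)$ accounts for the roots. Each $X_i$ is a sum of at most $Nn$ independent terms $q(\chi_1^2-1)$ with $|q|\le2/n$.

This gives $\mathbb EX_i^2\le8N/n$. The standard bound $\mathbb Ee^{s(\chi_1^2-1)}\le e^{2s^2}$ for $|s|\le1/4$ gives $\mathbb Ee^{sX_i}\le e^{8Ns^2/n}$ for $|s|\le n/8$. Apply Markov's inequality with $s=\pm n\epsilon/(16N)$, and sum over $i$. ■

### 3.2 Detailed Algorithm

Algorithm 1 learns at two accuracies. A coarse *audit* may use any plan. A finer measurement uses only plans that could still be optimal. The exponent $p$ sets the ratio between the two.

Let $J$ be the least positive integer with $\kappa N^24^J\ge B$. Put
$$\epsilon_r=2^{-r},\qquad \rho_r=\epsilon_r^{\,p},\qquad \zeta_r=\ln(4N)+2(J-r),$$
$$n_r=\lceil32N\zeta_r/\epsilon_r^2\rceil,\qquad B_r=\kappa Nn_r .$$

> **Algorithm 1: Audit and Fuse**
>
> Set $C_1=\Theta$. For $r=1,2,\dots$, until the budget ends:
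>
> 1. Measure $\Pi$ with $\lceil32N\zeta_r/\rho_r^2\rceil$ samples, using the weights of any point of $\Theta$. Call the result $\tilde\theta_r$.
> 2. Measure $\mathcal A(C_r)$ with $n_r$ samples, and call the result $\hat\theta_r$. Run only pairs $(\pi,\theta')$ with $\theta'\in C_r$ and $\pi\in\mathcal A(\theta')$. Then run one such pair until this step has used budget $B_r$.
> 3. Set $C_{r+1}=\{\theta'\in C_r:\ |\theta'-\tilde\theta_r|_\Pi\le\rho_r,\ |\theta'-\hat\theta_r|_{\mathcal A(C_r)}\le\epsilon_r\}$. If this set is empty, keep $C_r$ instead.

The regions $C_r$ are convex and nested. Since $B_J\ge B$, there are at most $J$ phases.

### 3.3 Performance Analysis

By (2), apart from rounding, a pair $(\pi,\theta')$ with $\pi\in\mathcal A(\theta')$ loses
$$\operatorname{loss}(\pi,\theta')=\lambda^*(\theta)-\lambda^*(\theta')-\langle\nabla\lambda_\pi(\theta'),\theta-\theta'\rangle$$
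per unit of budget. The next lemma shows that, in a balanced system, errors invisible to the candidate plans matter only to second order. This holds however many ties lie between $\theta$ and $\theta'$.

**Lemma 3.** Let the system be auditable and let $C\subseteq\Theta$ be convex. Take $\theta,\theta'\in C$ and $\pi\in\mathcal A(\theta')$, and put $\delta=\theta-\theta'$. Then $\operatorname{loss}(\pi,\theta')\le2|\delta|_\Pi$. If the system is also balanced, then
$$\operatorname{loss}(\pi,\theta')\le2|\delta|_{\mathcal A(C)}+2\beta|\delta|_\Pi^2 .$$

*Proof:* Let $g'=\nabla\lambda_\pi(\theta')$, and let $g$ be the gradient at $\theta$ of a plan optimal there. Convexity gives
$$\operatorname{loss}(\pi,\theta')\le\langle g-g',\delta\rangle,\qquad\|g-g'\|_1\le2.$$

Fix $u\in U(\Pi)$. By (A1) and (A2), all essential plans are affine along $u$, with one common slope. Their maximum $\lambda^*$ is then affine along $u$ with that slope. An optimal plan touches $\lambda^*$ from below at an interior point, so it has the same slope there. Hence $g-g'$ is orthogonal to $U(\Pi)$, which proves the first bound.

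For the second bound, write $\delta=\delta_0+u_0=\delta_1+u_1$, where
$$u_0\in U(\Pi),\quad \|\delta_0\|_\infty=|\delta|_\Pi,\qquad u_1\in U(\mathcal A(C)),\quad\|\delta_1\|_\infty=|\delta|_{\mathcal A(C)} .$$
Since $U(\Pi)\subseteq U(\mathcal A(C))$, the vector $u=u_1-u_0$ lies in $U(\mathcal A(C))$ and has $\|u\|_\infty\le2|\delta|_\Pi$. Also,
$$\langle g-g',\delta\rangle\le2|\delta|_{\mathcal A(C)}+\langle g-g',u\rangle .$$

For $s\in[0,1]$, balance implies that $\langle\nabla\lambda_\sigma(\theta'+s\delta),u\rangle$ has a common value $\phi(s)$ over all plans $\sigma$ optimal at $\theta'+s\delta$. For essential $\sigma$, let $T_\sigma$ be the closed set of those $s$ at which $\sigma$ is optimal. These finitely many sets cover $[0,1]$.

By (A1), $u_0$ vanishes on the non-isolated vertices of $H(\sigma)$. Lemma 1 therefore shows that $\phi$ is Lipschitz on each $T_\sigma$, with constant $\beta|\delta|_\Pi\|u\|_\infty$.

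Every $s<1$ lies in some $T_\sigma$ that also contains a larger point, because the sets are closed and finite in number. Start at $0$ and repeatedly jump to the maximum of such a set. No set is used twice, so we reach $1$. Summing over the jumps gives
$$\langle g-g',u\rangle=\phi(1)-\phi(0)\le2\beta|\delta|_\Pi^2 .\qquad■$$

**Theorem 1.** Let the system be auditable and let $B\ge\kappa N^2$. With $p=2/3$, Algorithm 1 has worst-case regret
$$O\big(\log(4N)\,(\kappa N^2)^{1/3}B^{2/3}\big).$$
If the system is also balanced, then with $p=1/2$ it has worst-case regret
$$O\big(a^{-1}N\log(4N)\sqrt{\kappa B}\big).$$
The hidden constants are absolute.

*Proof:* Say that phase $r$ *fails* if $|\tilde\theta_r-\theta|_\Pi>\rho_r$ or $|\hat\theta_r-\theta|_{\mathcal A(C_r)}>\epsilon_r$. By Lemma 2, this has probability at most $4Ne^{-\zeta_r}\le4^{r-J}$.

Suppose that no phase before $r$ fails. Then $\theta\in C_r$, and every $\theta'\in C_r$ satisfies
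$$|\theta-\theta'|_\Pi\le2\rho_{r-1},\qquad|\theta-\theta'|_{\mathcal A(C_r)}\le2\epsilon_{r-1}.$$
The second bound uses the fact that removing plans can only decrease the seminorm. By Lemma 3, the loss per unit of budget in step 2 is at most
$$L_r=4\rho_{r-1}\quad(\text{first claim}),\qquad L_r=4\epsilon_{r-1}+8\beta\rho_{r-1}^2\quad(\text{second claim}).$$

Because the regions are nested, this bound persists in all later phases, even after a failure. A first failure in phase $r$ thus adds at most $4^{r-J}BL_r\le B_rL_r$ to the expected regret.

An audit loses at most its budget. A phase contains at most $2N+1$ runs, so rounding costs $O(N^2)$ per phase. The regret is therefore
$$O\Big(\kappa N^2\sum_{r\le J}\zeta_r\big(\rho_r^{-2}+4^rL_r\big)\Big).$$
The term $\rho_r^{-2}+4^rL_r$ is $O(2^{4r/3})$ for the first claim and $O(\beta2^r)$ for the second. For $q\ge1$ we have $\sum_{r\le J}\zeta_r2^{qr}=O(\log(4N)2^{qJ})$. Finally, $4^J\le4B/(\kappa N^2)$. ■

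When an optimal plan is already known, only the weights remain to be learned.

**Lemma 4.** Suppose the platform is given a plan $\pi$ that is optimal at the true $\theta$. It can achieve the following regret, uniformly over such $\theta$:

1. $O(1)$ if $H(\pi)$ has no edge;
2. $O(\log B)$ if $\pi$ is self-checking;
3. $O(\sqrt B)$ if every edge of $H(\pi)$ lies in a non-bipartite component of $H(\Pi)$.

*Proof:* In case 1, run $\pi$ once for the whole budget.

In the other cases, clip each estimate to the closure of $\Theta$. The seminorm $|\cdot|_{\mathcal A}$ bounds every coordinate that lies in a non-bipartite component of $H(\mathcal A)$. If these components contain all edges of $H(\pi)$, Lemmas 1 and 2 show that the weights obtained from $n$ samples lose at most $4\beta N^2/n$ per unit of budget in expectation.

In case 2, measure $\{\pi\}$ with $2,4,8,\dots$ samples, each time using the weights from the previous measurement. Each of the $O(\log B)$ measurements loses $O(1)$.

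In case 3, measure $\Pi$ once with $\lceil\sqrt B\rceil$ samples, and then run $\pi$. ■

## 4 Lower Bounds and Classification

### 4.1 Ties between Plans

If the values of two plans crossed only with cubic contact, choosing between them could be cheaper than the usual $\sqrt B$. We first show that inverse-variance fusion excludes this.

**Lemma 5.** (i) If $\lambda_\pi=\lambda_\sigma$ as functions, then $m_\pi=m_\sigma$, and hence $H(\pi)=H(\sigma)$.

(ii) If no plan is dominant, then at some $\theta_0\in\Theta$ two optimal plans have different load vectors.

*Proof:* Use the coordinates $q_i=1/\theta_i$, and write $q(G)=\sum_{i\in G}q_i$. A difference of two value functions has the form
$$f=f_0+\sum_{G\in\mathcal G}\frac{f_G}{q(G)},$$
where $\mathcal G$ consists of the groups with $f_G=m_\sigma(G)-m_\pi(G)\ne0$. Let $P_f=f\prod_{G\in\mathcal G}q(G)$, which is a polynomial.

For $G\in\mathcal G$, its restriction to the hyperplane $q(G)=0$ is
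$$f_G\prod_{G'\in\mathcal G\setminus\{G\}}q(G').\tag{4}$$
This is not identically zero, because distinct nonzero $0/1$ vectors are not proportional. Part (i) follows.

We claim that a nonzero $P_f$ is not divisible by $g^3$ for any nonconstant polynomial $g$.

If $f_0\ne0$, the top-degree part of $P_f$ is $f_0\prod_Gq(G)$. This is squarefree, so the cube of the top-degree part of $g$ cannot divide it.

If $f_0=0$, then $P_f$ is homogeneous, and so is any factor $g$. Fix $G\in\mathcal G$. If $g^3$ divides $P_f$, the restriction of $g$ to $q(G)=0$ is a nonzero homogeneous polynomial of positive degree whose cube divides (4). Three of the linear factors in (4) must then be proportional on that hyperplane. Together with $G$, they give four distinct nonzero $0/1$ vectors in a two-dimensional subspace. Such a subspace projects injectively onto some two coordinates, so it contains at most three nonzero $0/1$ vectors. This contradiction proves the claim.

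Now suppose that no plan is dominant. Then there are two open sets on which different functions are optimal. The product of the distinct irreducible factors of all nonzero $P_f$ is squarefree, so its restriction to a generic line is nonzero and has only simple roots.

Join the two open sets by a segment of such a line, in the $q$ coordinates. Along it, every nonzero difference $f$ has finitely many zeros, each of order at most two. At some point the optimal function changes. The difference between the old and new functions changes sign there, so its zero has order one. Their gradients therefore differ. ■

### 4.2 Regret and Information

Fix a large $B$ and an admissible policy with finite worst-case regret. Let $R$ be the maximum of $1$ and that regret. Positive constants $c,C$ may depend on the system, on $D$, and on a chosen point and direction. They do not depend on $B$ or the policy.

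Let $n_S$ be the number of rounds of team $S$. Hoffman's bound [10] states that the distance to a nonempty polyhedron $\{x:Ax\le b\}$ is at most a constant, depending only on $A$, times the largest constraint violation. Apply it to the budget and fairness inequalities. It gives numbers $z_\pi\ge0$, determined by $(n_S)$, with
$$\sum_{\pi\in\Pi\cup\{0\}}z_\pi=B,\qquad\sum_S\Big|n_S-\sum_\pi z_\pi\pi_S\Big|\le C.\tag{5}$$
Here $0$ is the idle plan, with $\lambda_0=0$. When $\eta=0$, the decomposition is exact. Define the *selection loss*
$$W_\theta=\sum_\pi z_\pi\big(\lambda^*(\theta)-\lambda_\pi(\theta)\big)\ge0 .$$

Draw the true values independently from $\mathcal N(0,v)$, and let $\mathbb P_\theta$ be the law of everything the platform sees, including its own randomness. We let $v\to\infty$ with $B$ and the policy fixed, and $o(1)$ refers to this limit.

A *sample* is a pair $(t,j)$ whose group $G=S_j^t$ is nonempty. The posterior mean of $x_j^t$ is
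$$\mu_\theta=(1+h_G/v)^{-1}\sum_{i\in G}\alpha_{G,i}(\theta)\,y_{ij}^t .$$
Define the *fusion loss* $\mathcal E_\theta=\mathbb E_\theta\sum_{(t,j)}w_j(\hat x_j^t-\mu_\theta)^2$.

**Lemma 6.** For large $v$, we have $\mathbb E_\theta W_\theta+\mathcal E_\theta\le CR$. If $\theta,\theta+su\in\Theta$, then
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta+su})\le Cs^2\,\mathbb E_\theta\sum_{(t,j)}\ \max_{i\ne k\in S_j^t}(u_i+u_k)^2+o(1).\tag{6}$$
An empty maximum is zero, and the constant in (6) depends only on $K$ and $a$. The same bound holds for the record up to a stopping round, with the sum stopped there.

*Proof:* Given all data through round $t$, the value $x_j^t$ has mean $\mu_\theta$ and variance $h_G/(1+h_G/v)$. The expected total quality is therefore
$$\mathbb E_\theta\sum_Sn_SV_S(\theta)-\mathcal E_\theta+o(1).$$
By (5), the regret averaged over the true values is at least $\mathbb E_\theta W_\theta+\mathcal E_\theta-C$. This average is at most $R$, which proves the first claim. It also shows that the regret is always at least $-C$.

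For (6), consider one sample, and call one of its workers $1$. Its readings are equivalent to $y_1$ together with the differences $y_i-y_1$. Given the differences, $y_1$ is Gaussian with variance $v+h_G$, and its mean is linear in the differences with bounded coefficients. This part contributes $O(1/v)$ to the divergence.

The differences are centered Gaussian with covariance $\operatorname{diag}(\theta_i)_{i\ne1}+\theta_1\mathbf 1\mathbf 1^\top$, whose eigenvalues lie in $[a,K]$. Each entry is a pair sum $\theta_1+\theta_i$ or half an alternating sum of three pair sums. So this part contributes at most $Cs^2\max_{i\ne k}(u_i+u_k)^2$. The chain rule for divergence completes the proof. ■

Fix $\theta_0\in\Theta$ and $u$ with $\|u\|_\infty=1$. Call $I\ge1$ an *information bound* if the expectation in (6) is at most $CI$ for all $\theta$ near $\theta_0$. Pinsker's inequality then gives, for a small enough $c$,
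$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta+su})\le1/4\qquad\text{whenever }|s|\le c/\sqrt I.\tag{7}$$

Three information bounds are available.

- $I=B$ always works, since there are at most $B$ rounds.
- $I=R$ works if $u\in U(\mathcal A(\theta_0))$. Only teams unused by the plans in $\mathcal A(\theta_0)$ contribute to (6). All other plans are suboptimal by a constant near $\theta_0$. By (5), these teams occupy at most $C(W_\theta+1)$ rounds.
- $I=1$ works if $u\in U(\Pi)$. By (5), teams used by no plan occupy at most $C$ rounds.

### 4.3 The Cost of Selection and of Fusion

Both lower bounds use Le Cam's two-point method.

**Lemma 7.** If $\langle u,\ell_\pi(\theta_0)\rangle$ is not constant over $\pi\in\mathcal A(\theta_0)$, then $R\ge cB/\sqrt I$ for every information bound $I$.

*Proof:* Let $\gamma>0$ be the difference between the largest and smallest of these values, and let $\theta_\pm=\theta_0\pm su$. By convexity,
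$$\lambda^*(\theta_+)+\lambda^*(\theta_-)\ge2\lambda^*(\theta_0)+\gamma s .$$
By Lemma 1, every plan, including the idle one, satisfies
$$\lambda_\pi(\theta_+)+\lambda_\pi(\theta_-)\le2\lambda^*(\theta_0)+\beta s^2 .$$
For small $s$, it follows that $W_{\theta_+}+W_{\theta_-}\ge\gamma sB/2$ on every outcome.

Take $s=c/\sqrt I$ and integrate against $\min(\mathbb P_{\theta_+},\mathbb P_{\theta_-})$. By (7), this measure has mass at least $3/4$. Lemma 6 now gives the claim. ■

**Lemma 8.** Let $\theta_0$ be regular and let $\pi\in\mathcal A(\theta_0)$.

(i) If $m_\pi(\{i,k\})>0$ and $u_i=-u_k=1$, then $R\ge cB/I$ for every information bound $I$.

(ii) If $H(\pi)$ has an edge, then $R\ge c\log B$.

*Proof:* In (i), *mark* the samples whose group is $\{i,k\}$. In (ii), take an endpoint $i$ of an edge, let $u$ be the $i$th unit vector, and mark the samples whose group contains $i$ and another worker. In both cases, (3) shows that every marked group $G$ satisfies
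$$|\alpha_{G,i}(\theta+su)-\alpha_{G,i}(\theta)|\ge cs.\tag{8}$$

*There are many marked samples.* Let $Z$ be their number. We may assume that $R$ is at most a small constant times $B$, since otherwise both claims hold.

Near $\theta_0$, all plans outside $\mathcal A(\theta_0)$ are suboptimal by a constant. Lemma 6 and Markov's inequality then give $\sum_{\sigma\in\mathcal A(\theta_0)}z_\sigma\ge B/2$ with probability at least $3/4$. By Lemma 5(i), each such $\sigma$ uses a team with a marked group. Hence (5) gives
$$\mathbb P_\theta(Z\ge cB)\ge3/4\qquad\text{for }\theta\text{ near }\theta_0.\tag{9}$$

*Each marked sample has a cost.* Let $e_n(\theta)$ be the contribution of the $n$th marked sample to $\mathcal E_\theta$. Consider the record up to the end of that sample's round, with the sample's own readings omitted. If $Z<n$, use the full record. Let $\tau_n$ be the total variation distance between the laws of this record under $\theta$ and $\theta'=\theta+su$.

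Given the record, the omitted readings have Gaussian densities $\varphi$ and $\varphi'$. For every estimate $\hat x$,
$$\int(\hat x-\mu_\theta)^2\varphi+\int(\hat x-\mu_{\theta'})^2\varphi'\ \ge\ \tfrac12\int(\mu_\theta-\mu_{\theta'})^2\min(\varphi,\varphi').$$
Under $\varphi$, the difference $\mu_\theta-\mu_{\theta'}$ is centered Gaussian. By (8), its variance is at least $cs^2$ for large $v$. Its square therefore exceeds a constant times $s^2$ with probability at least $1/2$.

The one-sample calculation in Lemma 6 gives $\mathrm{TV}(\varphi,\varphi')\le1/4$ for small $s$ and large $v$. So the right side above is at least $cs^2$. Integrating against the common part of the two laws of the record gives
$$e_n(\theta)+e_n(\theta+su)\ge cs^2\big(\mathbb P_\theta(Z\ge n)-\tau_n\big).\tag{10}$$

*Part (i).* Take $\theta=\theta_0$ and $s=c/\sqrt I$. Then $\tau_n\le1/4$ by (7). Sum (10) over $n\le cB$, and use (9) and Lemma 6.

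*Part (ii).* Only marked samples contribute to (6). At most $n+M$ of them occur by the end of the round containing the $n$th. So $\tau_n\le1/4$ when $s=s_0/\sqrt n$, for a small constant $s_0$.

Integrate (10) over $\theta=\theta_0+ru$ with $0\le r\le s_0$. For $n\le cB$, this gives
$$\int_0^{2s_0}e_n(\theta_0+ru)\,dr\ge c/n .$$
Sum over $n$ and apply Lemma 6. ■

### 4.4 The Classification

**Theorem 2.** Every system in the model of Section 2 satisfies exactly one of the following conditions. As $B\to\infty$, its minimax regret has the stated order, with constants depending on the system and on $D$.

| Class | Condition | $R^*(B)$ |
|---|---|---|
| 1 | There is a dominant plan with no edge | $O(1)$ |
| 2 | There is a self-checking dominant plan with an edge | $\Theta(\log B)$ |
| 3 | Auditable and balanced, with no self-checking dominant plan | $\Theta(\sqrt B)$ |
| 4 | Auditable but not balanced | $\Theta(B^{2/3})$ |
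| 5 | Not auditable | $\Theta(B)$ |

*Proof:* If a dominant plan exists, all essential plans share its function, and hence its graph by Lemma 5(i). The function $\lambda^*$ is then smooth, so all optimal plans have its gradient and the system is balanced. If that plan is self-checking, the system is also auditable. The five conditions are therefore disjoint and exhaustive.

The upper bounds come from Lemma 4 in classes 1 and 2, and from Theorem 1 in classes 3 and 4. In class 5, run any plan. It remains to prove the lower bounds.

*Class 2.* Apply Lemma 8(ii) at a regular point.

*Class 3.* If no plan is dominant, Lemma 5(ii) provides a point and a direction for Lemma 7. Taking $I=B$ gives $R\ge c\sqrt B$.

Otherwise, a dominant plan $\pi$ has an edge $ik$ in a bipartite component of $H(\pi)$. A group of three workers would create a triangle, so $m_\pi(\{i,k\})>0$. Let $u$ be the sign vector of this component. At a regular point all optimal plans have the graph $H(\pi)$, so $I=R$ is an information bound. Lemma 8(i) gives $R^2\ge cB$.

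*Class 4.* A point and sign vector that violate balance satisfy the hypothesis of Lemma 7, with $I=R$. Hence $R^{3/2}\ge cB$.

*Class 5.* If (A1) fails, an essential plan has an edge $ik$ in a bipartite component of $H(\Pi)$. Again the group must be $\{i,k\}$. Apply Lemma 8(i) at a regular point where this plan is optimal, using the sign vector of the component and $I=1$.

Suppose instead that (A1) holds and (A2) fails for a sign vector $u$. Each essential plan has a constant slope along $u$, and these slopes are not all equal. The regions on which the essential plans are optimal are nonempty and relatively closed, and they cover the connected set $\Theta$. So two plans with different slopes are optimal at a common point. Apply Lemma 7 there with $I=1$. ■

## 5 Regret at a Fixed Instance

The bounds of [1] are logarithmic in $B$, with constants that depend on the instance. We now determine when such a bound remains possible.

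**Theorem 3.** Let the system be auditable. There is an admissible policy, not depending on $\theta$, with the following regret at every regular $\theta$:

- $O(\log B)$ if the optimal plans at $\theta$ are self-checking;
- $O(\sqrt B)$ otherwise.

The constants may depend on $\theta$. In the second case, every admissible policy has worst-case regret $\Omega(\sqrt B)$ on every fixed neighborhood of $\theta$.

*Proof:* For $r=1,2,\dots$, measure $\Pi$ with $\lceil32N4^r(\ln(2NB)+r)\rceil$ samples, obtaining $\tilde\theta_r$. Stop when the set
$$\{\theta'\in\Theta:\ |\theta'-\tilde\theta_r|_\Pi\le2^{-r}\}$$
is nonempty and some essential plan is optimal throughout it. Then apply Lemma 4 to that plan, which (A1) permits.

By Lemma 2, all these sets contain $\theta$ with probability at least $1-1/B$. The complementary event contributes $O(1)$ to the regret. On the good event, the returned plan is optimal at $\theta$.

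By Lemma 1 and auditability, the difference between two essential value functions is $2$-Lipschitz in $|\cdot|_\Pi$. Since $\theta$ is regular, the search therefore stops once $4\cdot2^{-r}$ is below the smallest positive gap at $\theta$. It costs $O(\log B)$, and Lemma 4 gives the upper bounds.

For the lower bound, restrict $\Theta$ to a small box around $\theta$. The optimal plan is dominant there but not self-checking. Theorem 2 gives regret $\Omega(\sqrt B)$ on that box. ■

## 6 Performance on Concrete Systems

### 6.1 One Task and Three Workers

Let three workers cover a single task, with a common variance interval. Unless stated otherwise, costs are equal and $\eta=0$. Theorem 2 gives the following rates.

| System | $R^*(B)$ |
|---|---|
| $K=1$ | $\Theta(B)$ |
| $K=3$ | $\Theta(\log B)$ |
| $K=2$ | $\Theta(\sqrt B)$ |
| $K=2$, worker 3 slightly more expensive | $\Theta(B^{2/3})$ |
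| $K=2$, all $\eta_i=2/3$ | $\Theta(\log B)$ |

In the first row, (A2) fails. In the second and last rows there is only one plan, and its graph is a triangle.

In the other two rows, $H(\Pi)$ is a triangle and no plan is dominant. A three-way tie has no sign vector. Up to relabeling, a two-way tie is between $\{1,2\}$ and $\{1,3\}$, with sign vector $(1,-1,-1)$. The two signed loads are
$$\frac{\theta_2-\theta_1}{(\theta_1+\theta_2)\,c_{\{1,2\}}}\qquad\text{and}\qquad\frac{\theta_3-\theta_1}{(\theta_1+\theta_3)\,c_{\{1,3\}}}.$$
With equal costs, the tie forces $\theta_2=\theta_3$, so the system is balanced.

If worker 3 costs slightly more, continuity gives a two-way tie with $\theta_1<\theta_3<\theta_2$. There the second load is strictly smaller. Thus an arbitrarily small price difference changes the exponent.

### 6.2 Dependence on the Number of Workers

Long odd cycles make audits expensive. They show that the powers of $N$ in Theorem 1 cannot be reduced.

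**Theorem 4.** Let $K=2$, $\eta=0$ and $\Theta=(0.1,0.2)^N$, and let every option cost $1/2$. There are absolute constants $c,C>0$ such that, for $B\ge CN^2$:

1. for every odd $N\ge3$, some auditable and balanced system has $R^*(B)\ge cN\sqrt B$;
2. for every even $N\ge4$, some auditable system has $R^*(B)\ge c(NB)^{2/3}$.

*Proof:* Place workers $1,\dots,n$ on a cycle of odd length $n$, with one task for each edge. Each worker has a single option, consisting of the two incident tasks and any private task given below. Define
$$u_1=1,\qquad u_i=(-1)^{i-1}\Big(1-\frac{2(i-2)}{n-1}\Big)\quad(2\le i\le n).$$
Then $u_1+u_2=0$, and $|u_i+u_k|=2/(n-1)$ on every other edge. Let all coordinates of $\theta_0$ equal $0.15$.

For part 1, take $n=N$. Give weight $0.3$ to the task shared by workers 1 and 2, and to one private task for each of them. The remaining tasks share weight $0.1$. Team $\{1,2\}$ has value at least $0.72$, and every other team has value at most $0.7$. This team is dominant, so the system is balanced. The odd cycle makes it auditable.

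For part 2, take $n=N-1$ and add a worker $0$ with $u_0=0$. Give workers $0,1,2$ private tasks of weights $0.6,0.19,0.19$. The cycle tasks share weight $0.02$ equally. Teams $\{0,1\}$ and $\{0,2\}$ have value at least $0.632$, and all others have value at most $0.62$. These two teams have no edges and put equal load on worker $0$, so the system is auditable. They tie at $\theta_0$, where their slopes along $u$ differ by at least $0.38$.

In both systems, the teams just named contribute nothing to the sum in (6). Any other team contributes $O(N^{-2})$ per round and is suboptimal by at least $0.01$. So $I=\max\{1,R/N^2\}$ is an information bound.

The constants in Lemmas 6, 7 and 8(i) are absolute here. Indeed, (5) is exact, and $K$, $a$, the gaps, the slope difference and the marked task weight are all bounded independently of $N$. Lemma 8(i) gives $R\ge cB\min\{1,N^2/R\}$ in part 1. Lemma 7 gives $R\ge cB\min\{1,N/\sqrt R\}$ in part 2. Both claims follow. ■

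## 7 Related Work

**Recruitment.** Han et al. [12] study budgeted learning for crowdsensing. The options, coverage structure and budget used here come from Gao et al. [1], whose fairness fractions follow Li et al. [13]. Liu and Liu [14] select labelers online without ground truth by comparing them with a majority vote. Tang et al. [15] combine semi-supervised quality estimation with a bandit auction. These papers analyze particular algorithms. We know of no earlier classification of minimax regret by task structure when readings are fused and the truth is hidden.

**Learning from overlaps.** Estimating instrument variances from pairwise differences goes back to Grubbs [3]. Ma et al. [4] show that odd cycles govern the identifiability of worker skills from a fixed assignment of labeling tasks. Lemma 2 rests on these ideas. In our problem the platform chooses the graph and pays for it. Identifiability alone does not determine the regret, since the last four systems in Section 6.1 are all identifiable.

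**Partial monitoring.** Bartók et al. [5] classify finite games by global and local observability, and our auditability and balance conditions are modeled on those notions. Kirschner et al. [6], [7] classify linear games with finitely many actions, up to logarithmic factors. That is the natural framework for a platform that keeps one reading per task. They also obtain $\tilde O(\sqrt T)$ regret for globally observable games with smooth, strictly curved action sets [6], and they leave the classification of continuous-action games open [7].

Fusion combines curvature within each plan with ties between plans, so neither of their theorems covers it. Lemmas 3 and 5 are what allow a complete answer for this family. We do not settle the question for all continuous-action games.

The contrast between logarithmic and square-root regret at an uninformative optimal action is known in dynamic pricing [11]. Our phase-dependent confidence levels adapt an idea of Auer and Ortner [9].

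## 8 Conclusion & Future Work

For known costs and independent unbiased Gaussian noise with variances in known intervals, budgeted recruitment without ground truth has exactly five minimax rates. Odd cycles within the optimal plan let workers check one another as they work. When those cycles are missing, an audit that only tunes the weights costs order $\sqrt B$. An audit that must settle a tie costs order $B^{2/3}$.

Our algorithms optimize over all plans, and we have not addressed their running time. Efficient approximate versions, unknown costs, and biased or correlated workers are left for future work.
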